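# The $k$-Neighborhoods of Projected Gradient Descent Become Unbounded at the Cauchy Center of the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-neighborhood of a solver is the set of initial guesses from which it stops within $k$ steps. A recent generalization bound for learning from solver iterates assumes that this set has finite radius. We determine when it does for projected gradient descent on one-sided box-constrained quadratic programs. All radii are finite exactly when the step size is below the reciprocal of the Collatz–Wielandt value of the Hessian, and we identify their exponential growth rate. Our main result locates this critical step size for a Hessian with prescribed eigenvalues and uniformly random eigenvectors. In high dimension it is $1/m$, where $m$ is the location parameter of the maximum-likelihood Cauchy fit to the eigenvalues. The result is nonasymptotic and holds for every self-dual constraint cone. We evaluate the threshold on examples, including Gaussian least squares, and discuss its consequences for learning from solver iterates.

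## 1 Introduction

A learned initial guess is useful if a numerical solver can finish from it in a few iterations. Neural warm starts [20] and the generative search method GLENS [14] are trained to produce such guesses. Li and Beeson [13] formalize the target set as the $k$-neighborhood. For projected gradient descent (PGD) on one-sided box-constrained quadratic programs (QPs), they prove a generalization bound in terms of its radius $r_k$.

Their analysis assumes that $r_k$ is finite. Contraction does not imply this, since it prevents slow convergence but does not prevent fast convergence. Indeed, the projection can send arbitrarily distant points to the corner of the box in one step. We ask for which step sizes this happens, both for a given problem and for a typical problem of high dimension.

The answer has three parts. First, all radii are finite exactly when $\eta\nu(Q)<1$, where $\eta$ is the step size and
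$$
\nu(Q)=\inf_{y>0}\max_i\frac{(Qy)_i}{y_i}. \tag{1}
$$
This is the Collatz–Wielandt formula for the Perron root, applied to a Hessian $Q$ whose entries may have either sign. Second, for a randomly rotated Hessian, $\nu(Q)$ concentrates at the Cauchy maximum-likelihood location of the spectrum, which generally differs from both the mean and the median. Equivalently, we determine which player wins the zero-sum game whose payoff is a randomly rotated symmetric matrix. To our knowledge, this threshold is new. Third, we compute examples. The radii become infinite in both instances of [13], and the critical step size for Gaussian least squares with aspect ratio $\gamma$ tends to $2/(2-\gamma)$.

Section 2 fixes notation and defines the Cauchy center. Section 3 treats a fixed Hessian, and Section 4 proves the phase transition. Section 5 contains the examples, Section 6 returns to learning, and Section 7 concludes.

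## 2 Problem Setup and Background

### 2.1 Projected Gradient Descent and $k$-Neighborhoods

Let $K\subset\mathbb R^d$ be a self-dual cone, meaning that $K=\{z:\langle z,y\rangle\ge0\text{ for all }y\in K\}$. Such a cone is closed and convex and has nonempty interior. We consider
$$
\min_x\ \tfrac12x^TQx-b^Tx\quad\text{subject to}\quad x\in\mathcal C:=u-K,
$$
where $Q$ is symmetric positive definite, and we denote the minimizer by $x^*$. The nonnegative orthant gives the constraint $x\le u$ of [13]. Second-order and positive semidefinite cones are also covered.

Write $P$ for Euclidean projection, and set
$$
v_+=P_K(v),\qquad v_-=P_K(-v),\qquad |v|=v_++v_-.
$$
Moreau's decomposition gives $v=v_+-v_-$ and $\langle v_+,v_-\rangle=0$. The map $v\mapsto|v|=2P_K(v)-v$ is even, norm-preserving, and 1-Lipschitz. Unmarked norms are Euclidean or Frobenius.

For $0<\eta<2/\lambda_{\max}$, the PGD operator is $T(x)=P_{\mathcal C}(x-\eta(Qx-b))$. It is a contraction with factor $\rho=\|M\|_{\rm op}<1$, where $M=I-\eta Q$.

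**Definition 1 ($k$-neighborhood and radius [13]).** For a tolerance $\epsilon_{\rm tol}>0$ and $k\ge1$,
$$
\mathcal N^k=\{x\in\mathcal C:\|T^{k-1}(x)-T^k(x)\|\le\epsilon_{\rm tol}\},\qquad r_k=\sup_{x\in\mathcal N^k}\|x-x^*\|.
$$

These sets increase with $k$ because $T$ is a contraction.

### 2.2 Random Hessians and the Cauchy Center

Our random model is $Q=O\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)\,O^T$, where the eigenvalues are fixed and $O$ is Haar distributed on the orthogonal group. The likelihood equations for fitting a Cauchy law with location $m$ and scale $s>0$ to the eigenvalues are
$$
\sum_{j=1}^d\frac{\lambda_j-m}{(\lambda_j-m)^2+s^2}=0,\qquad \frac1d\sum_{j=1}^d\frac{s^2}{(\lambda_j-m)^2+s^2}=\frac12. \tag{2}
$$
In this model we assume that every eigenvalue has multiplicity less than $d/2$. Then (2) has exactly one solution [7], and we call $m$ the *Cauchy center*. The point $m+\mathrm is$ is also the conformal barycenter of the spectrum in the sense of Douady and Earle [10].

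Write $(\lambda_j-m)/s=\tan\varphi_j$ with $|\varphi_j|<\pi/2$. Then (2) is equivalent to
$$
\sum_j e^{2\mathrm i\varphi_j}=0. \tag{3}
$$
We measure the nondegeneracy of the spectrum by
$$
\chi=1-\Big|\frac1d\sum_j e^{4\mathrm i\varphi_j}\Big|\in(0,1].
$$
This number is positive because, by (3), $\chi=0$ would force two eigenvalues of multiplicity $d/2$.

## 3 Analysis of the $k$-Neighborhood Radius

We begin with the cone form of Ville's theorem of the alternative. For the orthant, matrices satisfying (ii) below are called semipositive [3].

**Lemma 1 (Alternative).** *For a symmetric matrix $B$, exactly one of the following holds:*

*(i) $-By\in K$ for some $y\in K\setminus\{0\}$;*

*(ii) $By\in\operatorname{int}K$ for some $y\in\operatorname{int}K$.*

*Proof.* If $y_1$ satisfies (i) and $y_2$ satisfies (ii), then $0\ge\langle By_1,y_2\rangle=\langle y_1,By_2\rangle>0$, which is impossible. If (ii) fails, the graph of $B$ misses the interior of $K\times K$. Separation gives a nonzero $(z,y)\in K\times K$ orthogonal to the graph. Thus $z=-By$ and $y\ne0$, which is (i). ∎

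**Definition 2 (Collatz–Wielandt value).** Let
$$
\nu(Q)=\max\{t: Qy-ty\in K\text{ for some }y\in K\setminus\{0\}\}.
$$

The set in this definition is closed by compactness, and it is preserved when $t$ decreases. Pairing with $y$ bounds it above by $\lambda_{\max}$, and Lemma 1 with $B=Q-tI$ shows that it contains every $t<\lambda_{\min}$. It therefore equals $(-\infty,\nu(Q)]$. By Lemma 1 again, $t>\nu(Q)$ exactly when $tI-Q$ satisfies (ii). For the orthant, this gives (1).

Far from the optimum, PGD is governed by the positively homogeneous map $S(y)=(My)_+$. Set
$$
\sigma_n=\min_{y\in K,\ \|y\|=1}\|S^n(y)\|,\qquad D=\frac{\eta\|Qu-b\|}{1-\rho},\qquad D'=2D+\frac{\epsilon_{\rm tol}}{1-\rho}.
$$
Let $k_0$ be the least positive integer with $2\rho^{k_0-1}D'\le\epsilon_{\rm tol}$.

**Theorem 1 (Finite-radius criterion).**

*(a) If $\eta\nu(Q)\ge1$, then $\mathcal N^k$ has infinite volume, and $r_k=\infty$, for every $k>k_0$.*

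*(b) If $\eta\nu(Q)<1$, then $\sigma_1>0$ and*
$$
r_k\le D+D'\sigma_1^{-(k-1)}\quad(k\ge1),\qquad \lim_{k\to\infty}r_k^{1/k}=\frac1\mu,
$$
*where $\mu\in[\sigma_1,\rho]$ is the least positive number such that $S^2(y)=\mu^2y$ for some $y\in K\setminus\{0\}$.*

*Proof.* For $x\in\mathcal C$ and $y=u-x\in K$, we have $u-T(x)=(My+\eta(Qu-b))_+$. Nonexpansiveness of the projection and induction give
$$
\|u-T^n(x)-S^n(y)\|\le D\qquad(n\ge0).
$$
Letting $n\to\infty$ shows that $\|u-x^*\|\le D$.

If $x\in\mathcal N^{n+1}$, contraction gives $\|T^n(x)-x^*\|\le\epsilon_{\rm tol}/(1-\rho)$. In the other direction, $\|S^n(y)\|\le\epsilon_{\rm tol}$ gives $\|T^n(x)-x^*\|\le D'$. Hence
$$
x\in\mathcal N^{n+1}\ \Rightarrow\ \|S^n(y)\|\le D',\qquad\quad \|S^n(y)\|\le\epsilon_{\rm tol}\ \Rightarrow\ x\in\mathcal N^{n+k_0}. \tag{4}
$$
Moreover, $S(y)=0$ exactly when $Qy-y/\eta\in K$. Thus $\sigma_1=0$ exactly when $\eta\nu(Q)\ge1$.

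For (a), choose $y\in K\setminus\{0\}$ with $S(y)=0$. By (4), $\mathcal N^{1+k_0}$ contains $u-\tau y-v$ for all $\tau\ge0$ and all $v\in K$ with $\|v\|\le\epsilon_{\rm tol}$. This set has infinite volume.

For (b), we have $\sigma_n\ge\sigma_1^n>0$, and (4) gives
$$
r_{n+1}\le D+D'/\sigma_n,\qquad r_{n+k_0}\ge\epsilon_{\rm tol}/\sigma_n-D.
$$
It remains to show that $\mu$ exists and $\sigma_n^{1/n}\to\mu$. We adapt the classical monotonicity argument for the power method. For $y\in K\setminus\{0\}$,
$$
\|S(y)\|^2=\langle My,S(y)\rangle=\langle y,MS(y)\rangle\le\langle y,S^2(y)\rangle\le\|y\|\,\|S^2(y)\|.
$$
So the ratio $\psi(y)=\|S(y)\|/\|y\|\in[\sigma_1,\rho]$ satisfies $\psi(S(y))\ge\psi(y)$, with equality only if $S^2(y)=\psi(y)^2y$. Equality holds at a maximizer of $\psi$. By compactness, $\mu$ exists and lies in $[\sigma_1,\rho]$. Its eigenvector gives $\limsup\sigma_n^{1/n}\le\mu$.

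Fix $0<\lambda<\mu$. On the compact set of unit vectors in $K$ with $\psi\le\lambda$, the difference $\psi\circ S-\psi$ is at least some $a>0$. Each orbit therefore has at most $1/a$ steps with ratio at most $\lambda$. This gives $\sigma_n\ge\sigma_1^{1/a}\lambda^n$, and we let $\lambda\uparrow\mu$. ∎

Neither the criterion nor the growth rate depends on $b$, $u$, or $\epsilon_{\rm tol}$.

## 4 Phase Transition for Randomly Rotated Hessians

By Definition 2, locating $\nu(Q)$ means deciding when the graph of $Q-tI$ meets $K\times K$ nontrivially. Wendel's formula [22] and the approximate kinematic formulas [1, 12] answer such questions for uniformly random subspaces and Gaussian images of cones. Our graph is not uniformly distributed. Its dimension and the statistical dimension of $K\times K$ also equal $d$ for every $t$, so comparing dimensions does not locate the threshold. For the orthant, the question concerns the sign of the value of a zero-sum game. Cover [9], Cosson and Massoulié [8], and Zhou [23] study payoffs with independent entries, and [8] also treats Haar orthogonal payoffs. These models do not include symmetric payoffs with a prescribed spectrum.

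We follow the strategy of Bayati and Montanari [2], who analyze a random convex problem through an algorithm that solves it. See [11] for rotationally invariant regression and [6] for finite-sample analysis of iterations with Gaussian data. The matrix is revealed by adaptive conditioning, a technique due to Bolthausen [4] and used for Haar matrices in [15, 18]. Our argument does not track the state evolution of the iterates. Lemma 3 instead excludes every point that a short computation could produce, and alternating projections extend the exclusion to the whole graph.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We use three standard facts [5, 21].

- **(F1)** An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\ell^2$ and $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-t^2/(2\ell^2)}$.
- **(F2)** A $q\times q$ matrix with independent entries, each zero or standard Gaussian, has operator norm at most $C(\sqrt q+t)$ with probability at least $1-2e^{-t^2}$.
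- **(F3)** The unit sphere of $\mathbb R^q$ has a $\tau$-net of size at most $(1+2/\tau)^q$.

Set $A=(Q-mI)/s$, and regard pairs of vectors as $d\times2$ matrices. For $0<\delta\le1$, define a subspace and a closed convex cone by
$$
L=\{(y,Ay):y\in\mathbb R^d\},\qquad W=\{(y,z):y\in K,\ z-\delta y\in K\}.
$$
We will bound the angle between $L$ and $W$ from below. A matrix $X$ belongs to $L$ exactly when, for each $j$, row $j$ of $O^TX$ lies on the line at angle $\varphi_j$. The orthogonal reflection $R$ across $L$ therefore acts on that row by
$$
R_j=\begin{pmatrix}\cos2\varphi_j&\sin2\varphi_j\\ \sin2\varphi_j&-\cos2\varphi_j\end{pmatrix}.
$$
For every unit vector $e\in\mathbb R^2$,
$$
\sum_jR_j=0,\qquad \frac1d\sum_j(R_je)(R_je)^T\succeq\frac\chi2I_2. \tag{5}
$$
The first relation is (3), and it is the reason the Cauchy center appears. For the second, $R_je$ has angle $2\varphi_j$ minus the angle of $e$, so the average has eigenvalues $(1\pm(1-\chi))/2$.

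**Definition 3 (Query procedure).** Fix a partition $\mathcal I\cup\mathcal J$ of $\{1,\dots,q\}$. A query procedure builds orthonormal vectors $v_1,\dots,v_q$ together with $w_i=O^Tv_i$. At a step $i\in\mathcal I$, it chooses a unit vector $w_i$ orthogonal to the earlier $w_l$ and receives $v_i=Ow_i$. At a step $i\in\mathcal J$, it chooses a unit vector $v_i$ orthogonal to the earlier $v_l$ and receives $w_i$. Each choice is a measurable function of the earlier pairs. We write $V_{\mathcal I}$ and $V_{\mathcal J}$ for the spans of the corresponding $v_i$, and $V=V_{\mathcal I}\oplus V_{\mathcal J}$.

The next lemma expresses that $V_{\mathcal I}$ looks Gaussian to the cone, while $V_{\mathcal J}$ looks Gaussian in the eigenbasis.

**Lemma 2 (Queried subspaces).** *There are absolute constants $c_1\in(0,1]$ and $C_1$ with the following property. Let $0<\varepsilon\le1/2$ and $q\log(1/\varepsilon)\le c_1\varepsilon^2d$. For any query procedure, the following hold with probability at least $1-C_1e^{-c_1\varepsilon^2d}$.*

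*(a) For all unit vectors $g,g'\in V_{\mathcal I}$, with $r=\langle g,g'\rangle$,*
$$
\langle g,|g|\rangle\le\varepsilon,\qquad \langle g_+,g'_-\rangle\ge(1-r)^2/8-\varepsilon.
$$

*(b) For all $H\in V_{\mathcal J}\times V_{\mathcal J}$ and unit vectors $e\in\mathbb R^2$,*
$$
\langle H,RH\rangle\le2\varepsilon\|H\|^2,\qquad \|(RH)e\|^2\ge(\chi/2-4\varepsilon)\|H\|^2.
$$

*Proof.* *Gaussian coupling.* Given the first $i-1$ pairs, $O$ is uniform among the orthogonal matrices with $Ow_l=v_l$ for $l<i$. This follows by induction, since each query is determined by the earlier pairs. For $i\in\mathcal I$, the answer $v_i$ is therefore conditionally uniform on the unit sphere orthogonal to $v_1,\dots,v_{i-1}$.

Let $\Gamma$ be an upper triangular $q\times q$ matrix with independent entries, independent of $O$. Take $\Gamma_{li}\sim N(0,1/d)$ for $l<i$, and let $\Gamma_{ii}$ be distributed as the length of an $N(0,I_{d-i+1}/d)$ vector. For $i\in\mathcal I$, put $\xi_i=\sum_{l\le i}\Gamma_{li}v_l$. Given the earlier pairs and the earlier columns of $\Gamma$, this vector has law $N(0,I_d/d)$. The matrix $\Xi=(\xi_i)_{i\in\mathcal I}$ thus has independent $N(0,1/d)$ entries.

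Let $U=(v_i)_{i\in\mathcal I}$. Apply (F2) above the diagonal of $\Gamma$ and (F1) on the diagonal. If $c_1$ is small enough, then with probability at least $1-Ce^{-c\varepsilon^2d}$,
$$
\|\Xi-U\|_{\rm op}\le\|\Gamma-I_q\|_{\rm op}\le\varepsilon/16. \tag{6}
$$

*Uniform concentration.* Let $\Phi,\Psi:\mathbb R^d\to\mathbb R^d$ be fixed 1-Lipschitz maps that vanish at zero. We claim that, with probability at least $1-Ce^{-c\varepsilon^2d}$,
$$
\big|\langle\Phi(U\alpha),\Psi(U\alpha')\rangle-\mathbb E\langle\Phi(\Xi\alpha),\Psi(\Xi\alpha')\rangle\big|\le\varepsilon\quad\text{for all unit }\alpha,\alpha'. \tag{7}
$$
For fixed $\alpha,\alpha'$, the two variables $\|\Phi(\Xi\alpha)\pm\Psi(\Xi\alpha')\|$ are $(2/\sqrt d)$-Lipschitz in $\sqrt d\,\Xi$ and have second moments at most 4. By (F1) and polarization, $\langle\Phi(\Xi\alpha),\Psi(\Xi\alpha')\rangle$ is within $\varepsilon/4$ of its mean, except with probability $Ce^{-c\varepsilon^2d}$. For small $c_1$, a union bound covers the at most $(17/\varepsilon)^{2q}$ pairs from an $(\varepsilon/8)$-net.

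By (6), replacing $\Xi$ with $U$ costs at most $\varepsilon/4$. Both terms in (7) are 1-Lipschitz in each of $\alpha$ and $\alpha'$ on the sphere, so leaving the net costs at most $\varepsilon/2$. This proves (7). The same argument proves (7) for $U=(w_i)_{i\in\mathcal J}$, with its own Gaussian matrix $\Xi$.

*Part (a).* Let $\xi,\xi'$ be jointly Gaussian, each $N(0,I_d/d)$, with cross-covariance $rI_d/d$. By symmetry, $\mathbb E\langle\xi,|\xi'|\rangle=0$. Let $p_n$ be the squared $L^2$ norm of the degree-$n$ Hermite component of $|\xi|$. The map $|\cdot|$ is even, norm-preserving, and 1-Lipschitz. These properties give, respectively,
$$
p_n=0\text{ for odd }n,\qquad \sum_np_n=1,\qquad \sum_nnp_n\le1.
$$
Here the last sum is $1/d$ times the expected squared Frobenius norm of the Jacobian. Bernoulli's inequality yields
$$
\mathbb E\langle|\xi|,|\xi'|\rangle=\sum_np_nr^n\ge\sum_np_n\Big(1-\frac n2(1-r^2)\Big)\ge\frac{1+r^2}2.
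$$
Since $4\langle\xi_+,\xi'_-\rangle=\langle|\xi|+\xi,\,|\xi'|-\xi'\rangle$, we obtain $\mathbb E\langle\xi_+,\xi'_-\rangle\ge(1-r)^2/8$. Now apply (7) with $\Phi,\Psi\in\{I,|\cdot|\}$.

*Part (b).* Apply (7) for $\mathcal J$, with $\Phi,\Psi$ among the matrices $I$, $\mathrm{diag}(\cos2\varphi_j)$, and $\mathrm{diag}(\sin2\varphi_j)$. For these maps the expectation is $d^{-1}\operatorname{tr}(\Phi\Psi)\langle\alpha,\alpha'\rangle$. Write $H=(h,h')$ and expand in the columns of $O^TH$.

By (5), the expectation terms for $\langle H,RH\rangle$ vanish, and the total error is at most $\varepsilon(\|h\|+\|h'\|)^2\le2\varepsilon\|H\|^2$. For $\|(RH)e\|^2$, the expectation terms sum to
$$
\frac1d\sum_j(R_je)^TH^TH(R_je)\ge\frac\chi2\|H\|^2.
$$
The total error is at most $\varepsilon(|e_1|+|e_2|)^2(\|h\|+\|h'\|)^2\le4\varepsilon\|H\|^2$. ∎

We next compare the two components of a queried point. Membership in $L$ allows at most about half of its squared norm to lie in $V_{\mathcal J}$. Membership in $K\times K$ allows at most about half to lie in $V_{\mathcal I}$. The narrower cone $W$ turns this tie into a contradiction.

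**Lemma 3 (Separation of queried points).** *Let $\varepsilon=2^{-38}\chi^4\delta$, and suppose that (a) and (b) of Lemma 2 hold. Then every $X\in L\cap(V\times V)$ satisfies $\operatorname{dist}(X,W)\ge\varepsilon\|X\|$.*

*Proof.* Suppose that such an $X=(y,z)$ has norm one and lies within $\varepsilon$ of some $(\bar y,\bar z)\in W$. Decompose it orthogonally as $X=G+H$, where $G=(g,g')$ has columns in $V_{\mathcal I}$ and $H=(h,h')$ has columns in $V_{\mathcal J}$.

Since $RX=X$, we have $\langle G,RH\rangle=\|H\|^2-\langle H,RH\rangle$. Therefore
$$
\|G-RH\|^2=\|G\|^2-\|H\|^2+2\langle H,RH\rangle. \tag{8}
$$
Using $\langle y,g\rangle=\|g\|^2$ and $2g_+=g+|g|$, we also obtain
$$
\|y-2g_+\|^2+4\langle y,g_-\rangle=\|h\|^2-\|g\|^2+2\langle g,|g|\rangle. \tag{9}
$$
Add (8), (9), and the analogue of (9) for $z$. The squared norms on the right cancel, and Lemma 2 bounds the remaining terms:
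$$
\|G-RH\|^2+\|y-2g_+\|^2+\|z-2g'_+\|^2+4\langle y,g_-\rangle+4\langle z,g'_-\rangle\le4\varepsilon.
$$
Self-duality gives $\langle y,g_-\rangle\ge-\varepsilon$ and $\langle z,g'_-\rangle\ge\delta\langle\bar y,g'_-\rangle-\varepsilon$. Hence
$$
\|G-RH\|^2+\|y-2g_+\|^2+4\delta\langle\bar y,g'_-\rangle\le12\varepsilon. \tag{10}
$$
All three terms on the left are nonnegative, so both norms are at most $4\sqrt\varepsilon$.

We now bound the third term from below. We have $\|G\|^2+\|H\|^2=1$, and $\|G\|$ and $\|H\|$ differ by at most $4\sqrt\varepsilon$. Both squared norms are thus at least $1/4$. For every unit $e\in\mathbb R^2$, Lemma 2(b) gives
$$
\|Ge\|\ge\|(RH)e\|-4\sqrt\varepsilon\ge\sqrt\chi/3-4\sqrt\varepsilon\ge\sqrt\chi/4.
$$
The smaller eigenvalue of $G^TG$ is therefore at least $\chi/16$, and the larger is at least $1/8$. Put $p=\|g\|\|g'\|\in(0,1/2]$ and $r=\langle g,g'\rangle/p$. Then
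$$
2p^2(1-r)\ge p^2(1-r^2)=\det(G^TG)\ge\chi/128,
$$
so $p(1-r)^2\ge2^{-16}\chi^2/p^3\ge2^{-13}\chi^2$. Lemma 2(a) now gives $\langle g_+,g'_-\rangle\ge2^{-16}\chi^2-\varepsilon$.

Since $\|\bar y-2g_+\|\le\varepsilon+4\sqrt\varepsilon$ and $\sqrt\varepsilon\le2^{-19}\chi^2$,
$$
\langle\bar y,g'_-\rangle\ge2^{-15}\chi^2-7\sqrt\varepsilon\ge2^{-16}\chi^2.
$$
Substitution in (10) yields $2^{-14}\chi^2\delta\le12\varepsilon$, contradicting the choice of $\varepsilon$. ∎

**Theorem 2 (Phase transition at the Cauchy center).** *There are absolute constants $c,C>0$ with the following property. Let $K$ be a fixed self-dual cone, and let $Q,m,s,\chi$ be as in Section 2.2. Let $0<\delta\le1$, put $\beta=\chi^4\delta$, and assume that*
$$
d\ge C\beta^{-4}\log^2(2/\beta).
$$
*Then, with probability at least $1-Ce^{-c\beta^2d}$,*
$$
|\nu(Q)-m|<\delta s,
$$
*and the following hold simultaneously for all $b$, $u$, $\epsilon_{\rm tol}>0$, and $0<\eta<2/\lambda_{\max}$.*

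*(a) If $1/\eta\le m-\delta s$, then $\mathcal N^k$ has infinite volume for every $k>k_0$.*

*(b) If $1/\eta\ge m+\delta s$, then $r_k\le D+D'(c\beta^2\eta s)^{-(k-1)}$ for every $k\ge1$.*

*Proof.* Set $\varepsilon=2^{-38}\beta$, $\kappa=\sqrt{c_1}\,\varepsilon/9$, and $N=\lceil2\varepsilon^{-2}\log(2/\kappa)\rceil$.

*Starting points.* Divide the $2d$ coordinates into $B\le17/(c_1\varepsilon^2)$ blocks of size at most $\ell=\lceil c_1\varepsilon^2d/8\rceil$. By (F3), the unit sphere of each block has a 1-net of size at most $3^\ell$. Let $\mathcal X$ be the union of these nets. Every unit $X^*\in\mathbb R^{d\times2}$ has a block of norm at least $B^{-1/2}$. Unit vectors at distance at most one have inner product at least $1/2$, so
$$
\max_{X_0\in\mathcal X}\langle X_0,X^*\rangle\ge\frac1{2\sqrt B}\ge\kappa. \tag{11}
$$
The assumption on $d$ ensures that $\mathcal X$ has at most $B3^\ell\le e^{c_1\varepsilon^2d/2}$ elements.

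*Alternating projections.* For each $X_0\in\mathcal X$, define
$$
X_1=P_LX_0,\qquad X_{t+1}=P_LP_WX_t\quad(1\le t\le N).
$$
The map $P_W$ does not depend on $O$. Each evaluation $P_LY$ takes four queries, as follows. Two queries in $\mathcal J$, chosen by Gram–Schmidt, place the columns of $Y$ in the span of the $v_i$. This determines $O^TY$, and projecting its rows onto the lines at angles $\varphi_j$ gives $O^TP_LY$. Two queries in $\mathcal I$ place the columns of this matrix in the span of the $w_i$. This determines $P_LY$ and places its columns in $V$. When a column is already in the relevant span, we query any admissible direction chosen by a fixed rule.

Each starting point thus defines a query procedure of length $q=4(N+1)$, with $X_t\in L\cap(V\times V)$ for $t\ge1$. The assumption on $d$ gives $q\log(1/\varepsilon)\le c_1\varepsilon^2d$. Write $n_t=\|X_t\|$ and $e_t=\|X_t-P_WX_t\|$. By Lemmas 2 and 3 and a union bound, with probability at least $1-C_1e^{-c_1\varepsilon^2d/2}$, all the runs satisfy $e_t\ge\varepsilon n_t$ for $1\le t\le N$.

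Because $W$ is a convex cone, $n_{t+1}^2\le n_t^2-e_t^2$. It follows that $\varepsilon n_te_t\le e_t^2\le2n_t(n_t-n_{t+1})$. As $n_1\le1$,
$$
n_{N+1}\le(1-\varepsilon^2)^{N/2}\le\kappa/2,\qquad \sum_{t=1}^Ne_t\le2/\varepsilon. \tag{12}
$$

*Extension to all of $L$.* We compare an inner product with a norm, as in the perceptron convergence proof [17]. Let $X^*\in L$ be any unit vector, put $\omega=\operatorname{dist}(X^*,W)$, and choose $X_0$ by (11). The residual $X_t-P_WX_t$ has nonpositive inner product with every element of $W$. Hence
$$
\langle X_{t+1},X^*\rangle=\langle P_WX_t,X^*\rangle\ge\langle X_t,X^*\rangle-\omega e_t.
$$
We have $\langle X_1,X^*\rangle=\langle X_0,X^*\rangle\ge\kappa$. Summing and using (12) gives $\kappa/2\ge\kappa-2\omega/\varepsilon$. Thus $\omega\ge\kappa\varepsilon/4\ge c\beta^2$.

*Consequences for PGD.* For $y\in K$, the point $(y,\ \delta y+(Ay-\delta y)_+)$ lies in $W$. Its distance from $(y,Ay)$ is $\|(\delta y-Ay)_+\|$. The whole argument also applies to $-A$, whose angles $-\varphi_j$ satisfy (3) with the same $\chi$. With the stated probability, we therefore have
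$$
\|(\delta y-Ay)_+\|\ge c\beta^2\|y\|,\qquad \|(\delta y+Ay)_+\|\ge c\beta^2\|y\|\qquad(y\in K). \tag{13}
$$
The first inequality excludes $Ay-\delta y\in K$ for nonzero $y\in K$, so $\nu(Q)<m+\delta s$. The second excludes alternative (i) of Lemma 1 for $A+\delta I$. Alternative (ii) then gives $\nu(Q)>m-\delta s$, and (a) follows from Theorem 1(a).

In case (b), $My=\eta s(\delta y-Ay+\tau y)$ for some $\tau\ge0$. The quantity
$$
\|v_+\|=\max\{\langle v,z\rangle:z\in K,\ \|z\|\le1\}
$$
does not decrease when an element of $K$ is added to $v$. So (13) gives $\sigma_1\ge c\beta^2\eta s$, and Theorem 1(b) completes the proof. ∎

When $\chi$ is bounded away from zero, the theorem gives $|\nu(Q)-m|=O(s\,d^{-1/4}\sqrt{\log d})$ with probability tending to one. No bound on the condition number is needed. On the bounded side, the base of the exponential in (b) has no explicit dependence on $d$. We do not claim that the width of the transition window is optimal.

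## 5 Examples of Critical Step Sizes

We call $1/\nu(Q)$ the critical step size and take $K$ to be the orthant throughout this section.

**The instances of Li and Beeson.** If $Q$ has nonnegative entries, its Perron vector shows that $\nu(Q)=\lambda_{\max}$. The step size $\eta=2/(\lambda_{\max}+\lambda_{\min})$ used in [13] then falls under Theorem 1(a). This covers both examples there, which have
$$
Q=\begin{pmatrix}4&1.5\\1.5&1\end{pmatrix},\qquad b=(2,1.5)^T,\qquad \eta=0.4.
$$
For their second example, $u=(0.5,0.8)^T$, direct computation gives the following PGD path for every $t\ge0$:
$$
\big(-t,-t-\tfrac{29}{54}\big)\mapsto\big(\tfrac12,\tfrac5{18}\big)\mapsto\big(\tfrac13,\tfrac7{15}\big)\mapsto\big(\tfrac8{25},\tfrac{17}{25}\big)\mapsto\big(\tfrac15,\tfrac45\big)=x^*.
$$
Thus $r_5=\infty$ at every tolerance.

**Three eigenvalues.** Let $3,4,6$ each have multiplicity $d/3$. Equations (2) are solved by $m=27/7$ and $s=3\sqrt3/7$, and $\chi=1$. The critical step size tends to $7/27$, whereas the mean and median would suggest $3/13$ and $1/4$. For the spectrum $3,5,6$, reflection gives $m=36/7$.

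With $\eta=2/9$, both spectra have contraction factor $\rho=1/3$. Yet, with probability exponentially close to one, all radii are finite for the first spectrum and eventually infinite for the second.

**Two eigenvalues.** Suppose that two eigenvalues each have multiplicity $d/2$. By Wendel's formula [22], each eigenspace contains a strictly positive vector with probability $1/2$. When it does, (1) and Definition 2 show that $\nu(Q)$ equals the corresponding eigenvalue. So $\nu(Q)$ does not concentrate, and some nondegeneracy condition is necessary in Theorem 2.

**Gaussian least squares.** Let $Q=Z^TZ/n$, where $Z$ is an $n\times d$ standard Gaussian matrix and $d/n\to\gamma\in(0,1)$. We show that
$$
\nu(Q)\longrightarrow1-\gamma/2\quad\text{almost surely.} \tag{14}
$$
Given its spectrum, $Q$ follows our random model. The spectral distribution converges almost surely to the Marchenko–Pastur law $\pi$ [16]. For $\operatorname{Im}z>0$, its Stieltjes transform $f(z)=\int(\lambda-z)^{-1}d\pi$ is the unique root with positive imaginary part of
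$$
\gamma zf^2+(z+\gamma-1)f+1=0.
$$
For the law $\pi$, equations (2) read $f(m+\mathrm is)=\mathrm i/(2s)$. Taking real and imaginary parts in the quadratic gives $s^2=\gamma m/2$ and $m=1-\gamma/2$.

This point is a zero of $F(z)=\int(\lambda-z)/(\lambda-\bar z)\,d\pi$, at which $|\partial_zF|=1/(2s)$ and $|\partial_{\bar z}F|=(1-\chi)/(2s)$. Since $\pi$ has no atoms, $\chi>0$ and the zero is nondegenerate. The empirical versions of $F$ converge locally in $C^1$, so the empirical $m$, $s$, and $\chi$ converge as well. Theorem 2 and the Borel–Cantelli lemma give (14).

The limiting critical step size $2/(2-\gamma)$ lies inside the convergent range $\eta<2/(1+\sqrt\gamma)^2$ exactly when $\gamma<1-\sqrt3/2\approx0.134$.

## 6 Discussion on Learning from $k$-Neighborhoods

Verifying the worst-case residual of a first-order method on parametric QPs is NP-hard in general [19]. In contrast, whether all radii are finite for a one-sided box is a single linear feasibility problem: find $y\ge\mathbf 1$ with $(I-\eta Q)y\ge\mathbf 1$. One test covers a whole parametric family in which only $b$ and $u$ vary.

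When the test fails, the generalization bound of [13] does not apply for large $k$. When it succeeds, the term $\rho^kr_k$ in that bound has exponential rate $\rho/\mu\ge1$. Neither fact prevents learning from solver iterates. The proof in [13] uses $r_k$ only to bound the distance from the earliest retained iterates to their optima. Replacing $r_k$ with the largest such observed distance gives a bound that is valid on both sides of the transition.

The transition does change the set of successful initial guesses. Below the critical step size, (4) shows that a start $x\ne u$ needs at least $1+\log(\|u-x\|/D')/\log(1/\sigma_1)$ steps. At or above it, a fixed number of steps suffices on a set of infinite volume, so a low iteration count places no bound on the error of the initial guess.

## 7 Conclusion

All $k$-neighborhoods of PGD are bounded exactly when $\eta\nu(Q)<1$, and their growth rate is then set by the smallest eigenvalue of the homogeneous map $S^2$. For randomly rotated Hessians, $\nu(Q)$ concentrates at the Cauchy center of the spectrum, for every self-dual cone. The true width of the transition window remains open, as do the cases of non-Haar eigenvectors and of boxes that mix free, one-sided, and two-sided coordinates.
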